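# A Short Proof of the Argyros–Hilout Estimates for Newton's Method and Function Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout bounded the majorizing sequence of Newton's method under the condition $(L+4L_0+\sqrt{L^2+8L_0L})\,\eta\le 4$, where $0\le L_0\le L$ and the inequality is strict if $L_0=0$. We prove their result by one three-line induction, with a smaller error bound. One of their strict inequalities is corrected to an equality in a boundary case. The same induction, with a classical fixed point argument, gives their two semilocal convergence theorems for a splitting $F=f+g$, where $f'$ and $g'$ are Lipschitz and $L_0$ is a center-Lipschitz constant of $g'$.

**AMS subject classifications:** 65J15, 65H10, 49M15

**Key words:** Newton's method, majorizing sequence, center-Lipschitz condition, recurrence relations, function splitting.

## 1. Introduction

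Let $F$ be a Fréchet differentiable map from an open convex subset $\mathscr D$ of a Banach space $\mathscr X$ into a Banach space $\mathscr Y$. Fix $u_0\in\mathscr D$ such that $\Gamma=F'(u_0)^{-1}$ exists. Open and closed balls are denoted by $U(z,r)$ and $\overline U(z,r)$. The problem is to approximate a solution of

$$F(u)=0. \tag{1.1}$$

The semilocal analysis of Newton's method for (1.1) reduces to the study of a scalar sequence. The main result of Argyros and Hilout in [3] is their Lemma 3.3, which gives error bounds of quadratic type for this sequence under a condition weaker than Kantorovich's. Their paper ends with two theorems on a splitting scheme, taken without proof from work of Uko and Argyros.

Here we give a direct proof of the main result (Theorem 3.1), which uses no other statement. We then adapt one line of it to the splitting scheme (Lemma 3.1) and prove the two closing theorems as well (Theorem 3.2). The printed statements need small corrections, which are justified in Remarks 3.1 and 3.3.

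## 2. Preliminaries

Consider Newton's method

$$u_{m+1}=u_m-F'(u_m)^{-1}F(u_m). \tag{2.1}$$

Suppose that $\|\Gamma F(u_0)\|\le\eta$, and that $\Gamma F'$ has Lipschitz constant $L$ and center-Lipschitz constant $L_0\le L$ at $u_0$. The associated majorizing sequence is

$$\tau_0=0,\qquad \tau_1=\eta,\qquad \tau_{k+1}=\tau_k+\frac{L(\tau_k-\tau_{k-1})^2}{2(1-L_0\tau_k)}. \tag{2.2}$$

Kantorovich's convergence condition [7] is $L\eta\le 1/2$. Argyros [1] weakened it to $\overline L\eta\le1/2$, where

$$\overline L=\tfrac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big). \tag{2.3}$$

The proof in [3] has three layers. Existence of the sequence and its linear rate are imported from [1, Lemma 1]. An induction then bounds the partial sums of a geometric series, and a further induction gives the quadratic rate. Both inductions involve verifications with radicals. Other approaches to weakened Kantorovich conditions use recurrent polynomials [2] or nondiscrete induction [4]. Simplified proofs of the Kantorovich theorem itself are given in [5, 6].

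We follow instead a single quantity, the ratio of a step to the current denominator. For $L_0=L$ this is Kantorovich's method of recurrence relations [7]; see Proinov [9] for a general theory of such arguments. Our observation is that, once the constants are written as

$$L=2a^2c,\qquad L_0=(1-a)c,$$

Kantorovich's argument works with $a$ in place of $1/2$. It then gives existence and both rates at once. The constants $a$ and $c$ are those of [1, 3], up to factors of two.

The rest of this section is needed only for function splitting. For $F=f+g$ with $f,g$ Fréchet differentiable, Uko and Adeyeye [10] studied the scheme

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0. \tag{2.4}$$

This equation may have several solutions, and we take for $u_{m+1}$ the one nearest to $u_m$. It will be supplied by the classical majorant principle of Kantorovich (see [8]), whose proof we recall.

**Lemma 2.1.** *Let $G:\mathscr D\to\mathscr X$ be Fréchet differentiable, $z\in\mathscr D$, and $\beta,\kappa,\ell\ge0$. Suppose that*

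$$\|G(z)\|\le\beta,\qquad \|I-G'(x)\|\le\kappa+\ell\|x-z\|\quad(x\in\mathscr D).$$

*If $\varphi(t)=\beta+\kappa t+\ell t^2/2$ has a least nonnegative fixed point $r$, and $\overline U(z,r)\subset\mathscr D$, then $G$ has exactly one zero in $\overline U(z,r)$.*

*Proof.* For $Tx=x-G(x)$, the mean value inequality gives

$$\|Ty-Tx\|\le\Big(\kappa+\tfrac\ell2\big(\|x-z\|+\|y-z\|\big)\Big)\|y-x\|\qquad(x,y\in\mathscr D). \tag{2.5}$$

Hence $\|x-z\|\le t$ and $\|y-x\|\le t'-t$ imply $\|Ty-Tx\|\le\varphi(t')-\varphi(t)$.

The numbers $r_n=\varphi^n(0)$ increase to $r$. By induction, the points $x_n=T^nz$ satisfy $\|x_{n+1}-x_n\|\le r_{n+1}-r_n$, so they converge to a fixed point in $\overline U(z,r)$. Any fixed point $y$ in that ball satisfies $\|y-x_n\|\le r-r_n$, again by induction, and so equals the limit. □

## 3. Semilocal convergence analysis

We begin with the main result. Throughout, $0^0=1$.

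**Theorem 3.1** (cf. [3, Lemma 3.3])**.** *Let $0\le L_0\le L$ and $\eta\ge0$. Suppose that $q_0=\overline L\eta\le1/2$, with strict inequality if $L_0=0$. Put*

$$\delta=\frac{4L}{L+\sqrt{L^2+8L_0L}},\qquad t^{\star\star}=\frac{2\eta}{2-\delta},\qquad a=\frac\delta2,\qquad q=2q_0,$$

*where $\delta=2$ and $t^{\star\star}=\infty$ if $L_0=0$. If $L_0>0$, then $1\le\delta<2$. The sequence*

$$t_0=0,\quad t_1=\eta,\quad t_{k+1}=t_k+\frac{L_1(t_k-t_{k-1})^2}{2(1-L_0t_k)},\qquad L_1=\begin{cases}L_0,&k=1,\\ L,&k>1,\end{cases}$$

*is well defined and nondecreasing, and it converges to a limit $t^\star\le t^{\star\star}$. For all $k\ge0$,*

$$0\le t_{k+2}-t_{k+1}\le a\,q^{2^k}(t_{k+1}-t_k), \tag{3.1a}$$

$$t_{k+1}-t_k\le a^kq^{2^k-1}\eta, \tag{3.1b}$$

$$0\le t^\star-t_k\le\frac{a^kq^{2^k-1}\eta}{1-a\,q^{2^k}}. \tag{3.1c}$$

*Finally, $L_0t^\star<1$, except when $L_0=L$ and $q_0=1/2$, in which case $L_0t^\star=1$.*

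*Proof.* Put $c=2\overline L$, so that $q=c\eta$. We have

$$L=2a^2c,\qquad L_0=(1-a)c. \tag{3.2}$$

This is trivial for $L=0$. For $L>0$, let $S=\sqrt{L^2+8L_0L}$. The first identity says that $(L+S)^2=8Lc$. The second follows from it, since $a=2L/(L+S)$ solves $2L_0a^2=(1-a)L$. As $L\le S\le3L$, we have $1/2\le a\le1$, with $a=1$ only if $L_0=0$. Thus $aq<1$ in all cases.

Write $d_k=t_{k+1}-t_k$ and $s_k=1-L_0t_k$. We claim that $s_k>0$ and

$$0\le c\,d_k\le q^{2^k}s_k. \tag{3.3}$$

This holds for $k=0$. If it holds for $k$, then (3.2) and $q\le1$ give in turn

$$s_{k+1}=s_k-(1-a)c\,d_k\ge a s_k>0,\quad\text{so that}\quad ac\,d_k\le q^{2^k}s_{k+1}, \tag{3.4a}$$

$$0\le d_{k+1}\le\frac{a^2c\,d_k^2}{s_{k+1}}\le a\,q^{2^k}d_k, \tag{3.4b}$$

$$c\,d_{k+1}\le q^{2^k}ac\,d_k\le q^{2^{k+1}}s_{k+1}. \tag{3.4c}$$

This proves the claim, and with it the existence and monotonicity of the sequence.

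Line (3.4b) gives (3.1a), and iterating it gives (3.1b). It also gives $d_{k+j}\le(aq^{2^k})^jd_k$. Summing over $j$ yields convergence and (3.1c). In particular $t^\star\le\eta/(1-aq)\le t^{\star\star}$.

For the last assertion we may assume $L_0>0$. Then $L_0t^{\star\star}=q$ by (3.2), which settles the case $q<1$. If $q=1$ and $L_0<L$, the coefficient $L_1=L_0$ makes $d_1<a\eta$ in (3.4b), so $t^\star<\sum_k a^k\eta=t^{\star\star}$. If $q=1$ and $L_0=L$, substitution shows that $t_k=(1-2^{-k})/L$. □

**Remark 3.1.** Estimates (3.1a)–(3.1c) imply (3.16b)–(3.16d) of [3]. The denominator in (3.1c) improves on the denominator $1-q^{2^k}$ given there, and it allows $q=1$.

The hypothesis $L_0\le L$ is omitted from the statement of [3, Lemma 3.3], but it is used in the proof and is necessary for the assertion $\delta\ge1$. The inequality $L_0t^\star<1$ is printed there without exception. The last line of our proof shows that the exception is needed.

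We turn to the splitting scheme. Given $K_0,M,L,w_1\ge0$, put $w_0=0$, and from now on write

$$d_k=w_{k+1}-w_k,\qquad s_k=1-K_0w_k.$$

Define $d_{k+1}$ as the least nonnegative solution of

$$L\,d_{k+1}^2-2s_{k+1}d_{k+1}+M\,d_k^2=0. \tag{3.5}$$

For $s_{k+1}>0$ this means

$$d_{k+1}=\frac{Md_k^2}{s_{k+1}+\sqrt{s_{k+1}^2-LMd_k^2}},$$

which is the recursion of both sequences $\{v_k\}$ and $\{w_k\}$ in [3]. As there, let

$$\rho(\theta)=L\theta^3+2(2K_0-L)\theta^2+4M\theta-8M.$$

**Lemma 3.1.** *Suppose that $0<\theta\le2$, $\rho(\theta)\le0$, and*

$$q:=\frac{(4M+L\theta^2+4K_0\theta)\,w_1}{4\theta}\le1, \tag{3.6}$$

*with $q<1$ if $\theta=2$. Then $\{w_k\}$ is well defined and converges to a limit $w^\star$ with $K_0w^\star\le1$. Estimates (3.1) hold with $a=\theta/2$ and with $w_k,w^\star,w_1$ in place of $t_k,t^\star,\eta$.*

*Proof.* Define $c$ by $M+La^2=2a^2c$. Then

$$\rho(\theta)=16a^2\big(K_0-(1-a)c\big),\qquad q=(ac+K_0)w_1. \tag{3.7}$$

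Hence $K_0\le(1-a)c$ and $ac\,d_0=q-K_0w_1\le qs_1$. Also $s_1>0$, since $K_0w_1>0$ implies $ac\,d_0>0$. These are the conclusions of (3.4a) for $k=0$, and we start the induction there.

Line (3.4a) remains valid with "$\ge$" in place of "$=$", and (3.4c) is unchanged. To replace (3.4b), consider $P(x)=Lx^2-2s_{k+1}x+Md_k^2$. We have $P(0)\ge0$ and

$$P\big(aq^{2^k}d_k\big)\le2a\,d_k\big(ac\,d_k-q^{2^k}s_{k+1}\big)\le0.$$

So $d_{k+1}$ exists and $d_{k+1}\le aq^{2^k}d_k$. The estimates follow as before, and $s_k>0$ gives $K_0w^\star\le1$. □

**Remark 3.2.** For any sequence satisfying (3.5), the quantity $w_{k+1}-\frac12K_0w_{k+1}^2+\frac12Md_k^2$ changes by $\frac12(M+L-K_0)d_{k+1}^2$ when $k$ increases by one. Therefore, if $K_0\le M+L$ and the sequence converges,

$$w^\star-\tfrac12K_0(w^\star)^2\ge w_1+\tfrac12(M-K_0)w_1^2. \tag{3.8}$$

In the next theorem $L$ and $L_0$ refer to $g$. We use the notation

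$$\sigma=\frac{2\eta}{1+\sqrt{1-2L_0\eta}},\qquad r_\star=\frac{2\eta}{1+\sqrt{1-2K_0\eta}},\qquad R_\star=\frac2{K_0}-r_\star,$$

with $R_\star=\infty$ if $K_0=0$. The proof shows that these quantities are defined wherever they are used.

**Theorem 3.2** (cf. [3, Theorems 3.1 and 3.2])**.** *Let $F=f+g$ with $f,g$ Fréchet differentiable, and let $\eta,K_0,M\ge0$ and $0\le L_0\le L$. Suppose that, for all $x,y\in\mathscr D$,*

$$\|\Gamma F(u_0)\|\le\eta,\qquad \|\Gamma(F'(x)-F'(u_0))\|\le K_0\|x-u_0\|, \tag{3.9a}$$

$$\|\Gamma(f'(x)-f'(y))\|\le M\|x-y\|,\qquad \|\Gamma(g'(x)-g'(y))\|\le L\|x-y\|, \tag{3.9b}$$

$$\|\Gamma(g'(x)-g'(u_0))\|\le L_0\|x-u_0\|. \tag{3.9c}$$

*Assume one of the following.*

*(i) The sequence (2.2) converges to $\tau^\star$, $w_1\in\{\sigma,\tau^\star\}$, and some $\theta\in[0,2)$ satisfies $\rho(\theta)\le0$ and $(4M+L\theta^2+4K_0\theta)\tau^\star<4\theta$.*

*(ii) $\overline L\eta\le1/2$, $K_0\le M+L_0$, $w_1=\sigma$, and the largest zero $\theta$ of $\rho$ in $[0,2]$ satisfies $4Mw_1\le(2-Lw_1)\theta^2$, strictly if $K_0=0$.*

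*Then $\{w_k\}$ converges to a limit $w^\star$. It obeys the estimates of Lemma 3.1 if $\theta>0$, and it is constant for $k\ge1$ if $\theta=0$. If moreover $\overline U(u_0,w^\star)\subset\mathscr D$, the following hold.*

*(a) The iterates (2.4) are well defined and converge to a solution $u$ of (1.1), and*

$$\|u_{m+1}-u_m\|\le w_{m+1}-w_m,\qquad\|u_m-u_0\|\le w_m,\qquad\|u-u_m\|\le w^\star-w_m.$$

*(b) There is no other solution in $\mathscr D\cap U(u_0,R)$ if $K_0(w^\star+R)\le2$.*

*(c) If $K_0\le M+L_0$, there is no other solution in $\mathscr D\cap\big(\overline U(u_0,r_\star)\cup U(u_0,R_\star)\big)$. This set contains $\overline U(u_0,w^\star)$, and it contains $\mathscr D\cap U(u_0,R)$ whenever $K_0(r_\star+R)<2$.*

*Proof.* We first check the scalar hypotheses. In case (i), the sequence (2.2) satisfies (3.5) with $(L_0,L,0,\eta)$ in place of $(K_0,M,L,w_1)$. Thus (3.8) gives $\eta+L_0(\tau^\star)^2/2\le\tau^\star$. So $\sigma$ is real, $\sigma\le\tau^\star$, and Lemma 3.1 applies.

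In case (ii), $\sigma$ is real because $L_0\le\overline L$. If $\theta>0$, then (3.7) gives

$$q=cw_1=\frac{(4M+L\theta^2)w_1}{2\theta^2}\le1.$$

Since $\theta=2$ forces $K_0=0$, Lemma 3.1 applies again. If $\theta=0$, then $M=0$, so $w_k=\sigma$ for $k\ge1$ and $K_0w^\star\le L_0\sigma\le1$.

In every case, therefore, $\{w_k\}$ converges, and

$$\eta+\tfrac12L_0w_1^2\le w_1,\qquad K_0w^\star\le1. \tag{3.10}$$

Multiplying $f$ and $g$ by $\Gamma$, we may now assume $F'(u_0)=I$.

(a) Let $G_m(x)=f(u_m)+f'(u_m)(x-u_m)+g(x)$. Lemma 2.1, applied to $G_0$ at $u_0$ with $(\beta,\kappa,\ell)=(\eta,0,L_0)$, gives $u_1$ with $\|u_1-u_0\|\le\sigma\le d_0$.

Suppose $m\ge1$ and $\|u_{j+1}-u_j\|\le d_j$ for $j<m$. Then $\|u_m-u_0\|\le w_m$ and $\overline U(u_m,d_m)\subset\mathscr D$. Since $G_{m-1}(u_m)=0$,

$$\|G_m(u_m)\|=\|f(u_m)-f(u_{m-1})-f'(u_{m-1})(u_m-u_{m-1})\|\le\tfrac12Md_{m-1}^2.$$

Moreover,

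$$\|I-G_m'(x)\|\le\|I-F'(u_m)\|+\|g'(u_m)-g'(x)\|\le K_0w_m+L\|x-u_m\|.$$

By (3.5), the least nonnegative fixed point of the corresponding $\varphi$ is $d_m$. Lemma 2.1 gives $u_{m+1}$ with $\|u_{m+1}-u_m\|\le d_m$. Hence $\{u_m\}$ converges with the stated bounds. Its limit solves (1.1), because $F(u_m)=G_m(u_m)\to0$.

(b) By (2.5) with $G=F$, any two distinct solutions $x,y$ satisfy

$$K_0\big(\|x-u_0\|+\|y-u_0\|\big)\ge2. \tag{3.11}$$

Since $\|u-u_0\|\le w^\star$, this proves (b).

(c) By (3.8) and (3.10), $w^\star-K_0(w^\star)^2/2\ge w_1-L_0w_1^2/2\ge\eta$. So $r_\star$ is real and $r_\star\le w^\star$. By Lemma 2.1, $F$ has exactly one zero in $\overline U(u_0,r_\star)$, and by (3.11) it has no other in $\mathscr D\cap U(u_0,R_\star)$.

Since $K_0w^\star\le1$, either $w^\star=r_\star$ or $w^\star<R_\star$. The set in (c) therefore contains $\overline U(u_0,w^\star)$, and its only zero is $u$. The last inclusion follows from the definition of $R_\star$. □

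**Remark 3.3.** Cases (i) and (ii) correspond to Theorems 3.1 and 3.2 of [3], respectively. The limit $\tau^\star$ is the number called $t^\star$ in condition (3.4a) of that paper.

Condition (3.9c) is not printed in those theorems, although it is the meaning that $L_0$ has in [3, Example 3.1]. It cannot be dropped. On $\mathbb R$, take

$$u_0=0,\qquad f(x)=x^2/4,\qquad g(x)=x-x^2/2-\eta.$$

For small $\eta>0$, all other hypotheses hold with $M=K_0=1/2$, $L=1$ and $L_0=0$. However, $u_1=\eta+u_1^2/2>\eta=w_1$.

**Remark 3.4.** When $q<1$, Lemma 3.1 gives quadratic bounds for the splitting sequences directly. For that purpose [3, Lemmas 3.4 and 3.5] uses four auxiliary sequences and further hypotheses, including $K_0\le2M$ and $M\le L$. We need neither those sequences nor those hypotheses.

**Example 3.1.** The example of [3] has $\mathscr D=(-1,1)$, $u_0=0$, $f(x)=x^4$ and $g(x)=8x^4+10x-0.95$. Here

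$$\eta=0.095,\qquad K_0=3.6,\qquad M=1.2,\qquad L=9.6,\qquad L_0=3.2.$$

Since $K_0>2M$, the quadratic estimates of [3, Lemma 3.4] do not apply. Case (ii) of Theorem 3.2 holds with $\theta=1$, $w_1=0.11684\ldots$ and $q=7.2\,w_1<0.842$. We obtain $w^\star\le w_1/(1-q/2)<0.21$ and

$$|u-u_m|\le0.21\cdot2^{-m}\,(0.842)^{2^m-1}\qquad(m\ge0).$$

## References

[1] I. K. Argyros, *A unifying local-semilocal convergence analysis and applications for two-point Newton-like methods in Banach space*, J. Math. Anal. Appl., 298 (2004), pp. 374–397.

[2] I. K. Argyros and S. Hilout, *Enclosing roots of polynomial equations and their applications to iterative processes*, Surv. Math. Appl., 4 (2009), pp. 119–132.

[3] I. K. Argyros and S. Hilout, *On Newton's method for solving nonlinear equations and function splitting*, Numer. Math. Theor. Meth. Appl., 4 (2011), pp. 53–67.

[4] I. K. Argyros and S. Hilout, *Extending the applicability of Newton's method using nondiscrete induction*, Czechoslovak Math. J., 63 (2013), pp. 115–141.

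[5] I. K. Argyros and H. Ren, *A simplified proof of the Kantorovich theorem for solving equations using telescopic series*, J. Numer. Anal. Approx. Theory, 44 (2015), pp. 146–153.

[6] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704, 2012.

[7] L. V. Kantorovich, *On Newton's method for functional equations* (Russian), Dokl. Akad. Nauk SSSR, 59 (1948), pp. 1237–1240.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[9] P. D. Proinov, *New general convergence theory for iterative processes and its applications to Newton–Kantorovich type theorems*, J. Complexity, 26 (2010), pp. 3–42.

[10] L. U. Uko and J. O. Adeyeye, *Generalized Newton iterative methods for nonlinear operator equations*, Nonlinear Studies, 8 (2001), pp. 465–477.
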